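# The Semi-classical Limit in Optimal Semiconductor Design: A Short Proof by Freezing the Space Charge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinnau, Rau, Schneider and Tse showed that the optimal doping problem for the stationary quantum drift-diffusion model Γ-converges to its classical counterpart, and deduced the convergence of minima and minimizers. We give a short, self-contained proof. Our recovery sequence keeps the space charge fixed and lets the doping profile vary. This removes the Poisson equation from the construction, and the remaining classical problem has exactly one solution. No linearization, implicit function theorem or energy functional is needed. The hypothesis that classical solutions are isolated can be dropped, and the recovery sequences converge strongly.

## 1. Introduction

The electrical behaviour of a semiconductor device is largely set by its doping profile. Choosing this profile well is an optimal control problem, constrained by a model of charge transport. For the classical drift-diffusion model it was studied in [3, 7]. Very small devices call for the quantum drift-diffusion model, whose optimal control was treated in [11].

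The quantum model contains a scaled Planck constant $\varepsilon$ and formally becomes the classical one at $\varepsilon=0$. Ben Abdallah and Unterreiter [1] analysed this semi-classical limit for a given doping profile. Pinnau, Rau, Schneider and Tse [8] carried it over to the design problem. Their main result is the Γ-convergence of the constraints and of the constrained costs, followed by the convergence of minima and minimizers [8, Theorems 4.6, 5.2, 5.3, Proposition 5.4, Corollary 5.5]. We know of no other proof of this result. A similar programme for the quasi-neutral limit appears in [9].

The difficulty is to approximate a classical pair $(\rho,C)$ by quantum pairs, where $\rho^2$ is the electron density and $C$ the doping profile. In [8] the profile $C$ is held fixed. Since the state need not be unique, classical solutions are assumed to be isolated, and an implicit function theorem is applied to the coupled system. That step requires a bounded inverse of the linearization at $\varepsilon=0$.

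However, Γ-convergence allows the control to move. We hold the electrostatic potential fixed, solve the two remaining equations for $\rho_\varepsilon$, and put
$$C_\varepsilon=C+\rho_\varepsilon^2-\rho^2 .$$
The space charge $\rho_\varepsilon^2-C_\varepsilon$ does not change, so the Poisson equation holds automatically. For a prescribed potential the classical density is unique, and so compactness suffices to identify the limit of $\rho_\varepsilon$. Apart from standard facts on Sobolev spaces and linear elliptic equations, we use only Schauder's fixed point theorem.

The ingredients have the following origins. Burger and Pinnau [3] introduced the space charge as a design variable in order to obtain fast algorithms; see also [4]. Our contribution is to use it for recovery sequences. Truncation and the maximum principle are the usual tools for this model [1, 8]. Inequality (7) below is a variant of a gradient comparison in [8, Appendix A], with an explicit comparison function in place of the solution of an auxiliary nonlinear system. The logarithmic estimate in the uniqueness proof is classical; see [6, proof of Theorem 10.7] and [2].

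Sections 2 and 3 set up the state system and the design problem. Section 4 proves the Γ-convergence of the constraints, and Section 5 the convergence of minima and minimizers. Section 6 concludes. The two lemmata of Section 4 are proved in the appendices.

## 2. State System

**Assumption 2.1.** The set $\Omega\subset\mathbb R^d$, $d\le 3$, is a bounded Lipschitz domain. Its boundary is the disjoint union of $\Gamma_N$ and a closed set $\Gamma_D$ of positive surface measure. The data satisfy $\lambda>0$, $C_{\rm ref}\in H^1(\Omega)$ and $\rho_D,V_D,S_D\in H^1(\Omega)\cap L^\infty(\Omega)$, with $\operatorname{ess\,inf}\rho_D>0$.

The unknowns are $\rho$, the electrostatic potential $V$ and the quasi-Fermi potential $S$. They solve
$$
-\varepsilon^2\Delta\rho+\rho\big(h(\rho^2)+V-S\big)=0,\qquad
-\lambda^2\Delta V=\rho^2-C,\qquad
\operatorname{div}(\rho^2\nabla S)=0, \tag{1}
$$
with values $\rho_D,V_D,S_D$ on $\Gamma_D$ and homogeneous natural boundary conditions on $\Gamma_N$.

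**Assumption 2.2.** The enthalpy $h\in C^1((0,\infty))$ satisfies $h'>0$, $h(0+)=-\infty$ and $h(\infty)=\infty$.

Thus $g(r):=h(r^2)$ is an increasing $C^1$ diffeomorphism of $(0,\infty)$ onto $\mathbb R$.

**Remark 2.3.** The lower bound on $h'$ in [8, Assumption 2.4] implies $h(\infty)=\infty$. We need neither that bound nor the growth and remainder conditions imposed there, so $h=\log$ is allowed. The condition $h(0+)=-\infty$ is not listed in [8], but it is used in [8, Appendix A] to choose the lower bound for $\rho$. Remark 4.5 shows that the theorem fails without it.

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and $H$ for the closure of $C_c^\infty(\Omega\cup\Gamma_N)$ in $H^1(\Omega)$. The phrase "$u=v$ on $\Gamma_D$" means $u-v\in H$. Set
$$
\mathcal P=\{\rho\in(\rho_D+H)\cap L^\infty(\Omega):\operatorname{ess\,inf}\rho>0\},\qquad
\mathcal V=(V_D+H)\cap L^\infty(\Omega),
$$
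$$
\mathcal C=C_{\rm ref}+H,\qquad X=H^1(\Omega)\times H^1(\Omega),\qquad s=\|S_D\|_{L^\infty(\Omega)} .
$$

### 2.1. Preliminary results

Besides Rellich's theorem and Poincaré's inequality on $H$, we use three standard facts; see [6, Chapters 7 and 8] and, for mixed boundary conditions, [10, Chapters 1 and 2].

**(F1)** Let $u,v,u_k\in H^1(\Omega)$ take values in a compact interval $I$. If $F$ is Lipschitz on $I$ and $u=v$ on $\Gamma_D$, then $F(u)=F(v)$ on $\Gamma_D$. If $F\in C^1(I)$ and $u_k\to u$ in $H^1(\Omega)$, then $F(u_k)\to F(u)$ in $H^1(\Omega)$.

**(F2)** For $f\in L^2(\Omega)$, let $\Phi_V[f]\in V_D+H$ be the weak solution of $-\lambda^2\Delta V=f$. The affine map $\Phi_V$ preserves order. It is continuous from $L^2(\Omega)$ into $H^1(\Omega)\cap L^\infty(\Omega)$ by Stampacchia's estimate, since $d\le3$.

**(F3)** For constants $0<a\le b$ and measurable $\rho$ with $a\le\rho\le b$, let $S=\Phi_S[\rho^2]\in S_D+H$ be the weak solution of $\operatorname{div}(\rho^2\nabla S)=0$. If $\tilde S$ corresponds to a second such function $\tilde\rho$, then
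$$
|S|\le s,\qquad \|\nabla S\|\le \frac ba\|\nabla S_D\|,\qquad
a^2\|\nabla(\tilde S-S)\|\le\|(\tilde\rho^2-\rho^2)\nabla S\| . \tag{2}
$$
These follow from the maximum principle, Dirichlet's principle, and testing both equations with $\tilde S-S$. By dominated convergence, $\rho\mapsto\Phi_S[\rho^2]$ is therefore continuous from $\{a\le\rho\le b\}\subset L^2(\Omega)$ into $H^1(\Omega)$.

For $\varepsilon\ge0$ and a *prescribed* potential $V\in\mathcal V$, let $\Sigma_\varepsilon(V)$ be the set of all $\rho\in\mathcal P$ with
$$
\varepsilon^2\int_\Omega\nabla\rho\cdot\nabla\varphi\,dx+\int_\Omega\rho\big(g(\rho)+V-\Phi_S[\rho^2]\big)\varphi\,dx=0
\qquad\text{for all }\varphi\in H. \tag{3}
$$
The weak solutions of (1), paired with their controls, form the set
$$
\Xi_\varepsilon=\big\{(\rho,C)\in\mathcal P\times\mathcal C:\ \rho\in\Sigma_\varepsilon(\Phi_V[\rho^2-C])\big\}.
$$
As in [8], densities are bounded away from zero so that $\Phi_S$ is defined.

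The proof rests on the following observation. For any $(\rho,C)\in\mathcal P\times\mathcal C$,
$$
\tilde\rho\in\Sigma_\varepsilon(\Phi_V[\rho^2-C])\quad\Longrightarrow\quad(\tilde\rho,\ C+\tilde\rho^2-\rho^2)\in\Xi_\varepsilon . \tag{4}
$$
Indeed, $\tilde\rho^2-\rho^2\in H$ by (F1), and the two pairs have the same space charge.

For $\varepsilon=0$, equation (3) says that $g(\rho)=\Phi_S[\rho^2]-V$ almost everywhere. By (F1), a classical solution can therefore exist only if
$$
g(\rho_D)=S_D-V_D\quad\text{on }\Gamma_D . \tag{5}
$$
We call the data *compatible* if (5) holds.

**Proposition 2.4.** *Let $\varepsilon>0$ and $V\in\mathcal V$. Choose constants $a,b>0$ such that, almost everywhere,*
$$
a\le\rho_D\le b,\qquad g(a)+V\le -s,\qquad g(b)+V\ge s. \tag{6}
$$
*Then $\Sigma_\varepsilon(V)$ is nonempty, and every $\rho\in\Sigma_\varepsilon(V)$ satisfies $a\le\rho\le b$. If the data are compatible, then also*
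$$
\|\nabla\rho\|\le\|\nabla\sigma\|,\qquad\text{where }\ \sigma:=g^{-1}\big(\Phi_S[\rho^2]-V\big). \tag{7}
$$
*In that case $\|\rho\|_{H^1(\Omega)}$ is bounded in terms of $a$, $b$, $\|\nabla V\|$ and the data, independently of $\varepsilon$.*

Constants satisfying (6) exist by Assumption 2.2, and $a$ and $b$ can be chosen independently of each other.

*Proof. Bounds.* Test (3) with $\varphi=\max(\rho-b,0)$ or $\varphi=\min(\rho-a,0)$. Both lie in $H$ by (F1). By (2) and (6), the bracket in (3) is nonnegative where $\rho\ge b$ and nonpositive where $\rho\le a$. In both cases we get $\varepsilon^2\|\nabla\varphi\|^2\le0$, so $\varphi=0$.

*Existence.* For $u\in L^2(\Omega)$ put $\hat u=\min(\max(u,a),b)$. Let $Tu\in\rho_D+H$ be the weak solution of the linear problem
$$
-\varepsilon^2\Delta (Tu)=-\hat u\big(g(\hat u)+V-\Phi_S[\hat u^2]\big).
$$
By (F3), the right-hand side is uniformly bounded and depends continuously on $u$ in $L^2(\Omega)$. So $T:L^2(\Omega)\to L^2(\Omega)$ is continuous. Its range is bounded in $H^1(\Omega)$, hence relatively compact in $L^2(\Omega)$. Schauder's theorem gives a fixed point $\rho$. The truncated bracket has the same signs as above, so the same two tests give $\rho=\hat\rho$. Thus $\rho\in\Sigma_\varepsilon(V)$.

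*Gradient estimate.* By (2) and (6) we have $a\le\sigma\le b$. By (5) and (F1) we have $\sigma=\rho_D$ on $\Gamma_D$. Testing (3) with $\rho-\sigma$ gives
$$
\varepsilon^2\int_\Omega\nabla\rho\cdot\nabla(\rho-\sigma)\,dx=-\int_\Omega\rho\,\big(g(\rho)-g(\sigma)\big)(\rho-\sigma)\,dx\le0 ,
$$
and (7) follows by the Cauchy–Schwarz inequality. Finally, the chain rule and (2) give
$$
\|\nabla\sigma\|\le\Big(\min_{[a,b]}g'\Big)^{-1}\Big(\frac ba\|\nabla S_D\|+\|\nabla V\|\Big).\qquad\square
$$

## 3. Optimization Problem

**Assumption 3.1.** The cost $J:\mathcal P\times\mathcal C\to\mathbb R$ is bounded from below, and $\|C\|_{H^1(\Omega)}$ is bounded on each of its sublevel sets. For all $0<a\le b$, its restriction to the pairs with $a\le\rho\le b$ is continuous in the norm of $X$ and weakly sequentially lower semicontinuous.

**Example 3.2.** Every cost allowed by [8, Assumption 3.1] qualifies. Such a cost is Fréchet differentiable, hence continuous. It has the form $J_a(\rho)+J_b(C)$, with $J_a$ weakly continuous and $J_b$ weakly lower semicontinuous. It is also bounded from below and radially unbounded in $C$. Hence $J_a$ is bounded from below, and $J_b(C)\to\infty$ as $\|C\|_{H^1(\Omega)}\to\infty$.

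**Example 3.3.** Let $\Gamma_O\subset\Gamma_D$ be a contact at positive distance from the rest of $\Gamma_D$. Take a smooth $\psi$ equal to $1$ near $\Gamma_O$ and to $0$ near $\Gamma_D\setminus\Gamma_O$. The weak form of the current through $\Gamma_O$ is
$$I(\rho)=\int_\Omega\rho^2\,\nabla\Phi_S[\rho^2]\cdot\nabla\psi\,dx .$$
By (F3), $I$ is $L^2$-continuous on $\{a\le\rho\le b\}$. So for $I_d\in\mathbb R$ and $\gamma>0$, the cost $\frac12|I(\rho)-I_d|^2+\frac\gamma2\|\nabla(C-C_{\rm ref})\|^2$ satisfies Assumption 3.1. This cost is used in the computations of [8] but is not covered by the analysis there.

**Problem 1.** Given $\varepsilon\ge0$, minimize $J$ over $\Xi_\varepsilon$.

Its solvability is part of Corollary 5.3.

## 4. Γ-Convergence for the Semi-classical Limit

As in [8], we use sequential Γ-convergence in the weak topology of $X$; see [5] for background. Unless stated otherwise, $(\varepsilon_k)$ is an arbitrary sequence of positive numbers tending to zero.

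**Definition 4.1.** Functionals $F_k:X\to\mathbb R\cup\{\infty\}$ *Γ-converge* to $F$ if, for every $x\in X$:

- **(L-inf)** $F(x)\le\liminf_k F_k(x_k)$ whenever $x_k\rightharpoonup x$;
- **(L-sup)** $F(x)\ge\limsup_k F_k(x_k)$ for some sequence $x_k\rightharpoonup x$, called a *recovery sequence*.

Let $\chi_\varepsilon$ equal $0$ on $\Xi_\varepsilon$ and $+\infty$ on $X\setminus\Xi_\varepsilon$.

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, $\chi_{\varepsilon_k}$ Γ-converges to $\chi_0$. The recovery sequences can be chosen to converge strongly in $X$.*

Here $\Xi_0$ contains all classical solutions. Under [8, Assumption 4.3], which requires every classical solution to be isolated, it is the set $\Xi_0$ of [8]. So Theorem 4.2 contains [8, Theorem 4.6].

We use one lemma for each inequality. They are proved in Appendices A and B.

**Lemma 4.3.**

(i) *For each $R>0$ there are $a,b>0$ such that $a\le\rho\le b$ whenever $\varepsilon>0$, $(\rho,C)\in\Xi_\varepsilon$ and $\|C\|\le R$. For compatible data, these $\rho$ also form a bounded set in $H^1(\Omega)$.*

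(ii) *If $0<\varepsilon_k\to\varepsilon\ge0$, $x_k\in\Xi_{\varepsilon_k}$ and $x_k\rightharpoonup x$ in $X$, then $x\in\Xi_\varepsilon$.*

**Lemma 4.4.** *Let the data be compatible and $V\in\mathcal V$. Then $\Sigma_0(V)$ has exactly one element $\rho$, and every sequence $\rho_k\in\Sigma_{\varepsilon_k}(V)$ converges to $\rho$ strongly in $H^1(\Omega)$.*

*Proof of Theorem 4.2.* For (L-inf), let $x_k\rightharpoonup x$ with $\liminf_k\chi_{\varepsilon_k}(x_k)<\infty$. Then $x_k\in\Xi_{\varepsilon_k}$ along a subsequence, so $x\in\Xi_0$ by Lemma 4.3(ii).

For (L-sup), the constant sequence works if $x\notin\Xi_0$. Let $x=(\rho,C)\in\Xi_0$. Then the data are compatible, and $\rho\in\Sigma_0(V)$ for $V=\Phi_V[\rho^2-C]$. Choose $\rho_k\in\Sigma_{\varepsilon_k}(V)$ by Proposition 2.4, and set
$$x_k=(\rho_k,\ C+\rho_k^2-\rho^2).$$
By (4), $x_k\in\Xi_{\varepsilon_k}$. By Lemma 4.4, $\rho_k\to\rho$ in $H^1(\Omega)$. The $\rho_k$ are uniformly bounded by Proposition 2.4, so $\rho_k^2\to\rho^2$ in $H^1(\Omega)$ by (F1). Hence $x_k\to x$ in $X$. $\square$

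**Remark 4.5.** The condition $h(0+)=-\infty$ cannot be omitted. Take $h(t)=t$, $\Omega=(-1,1)$, $\Gamma_D=\{\pm1\}$, $\rho_D=C_{\rm ref}=1$, $V_D=-1$ and $S_D=0$. The classical system reduces to $\lambda^2n''=n-C$ for $n=\rho^2$, so its solutions are unique and hence isolated. Fix $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1=\eta(0)$, and put
$$
\rho_k=1-(1-\tfrac1k)\eta,\qquad V_k=-\rho_k^2+\varepsilon_k^2\,\rho_k''/\rho_k,\qquad C_k=\rho_k^2+\lambda^2V_k'' .
$$
Then $(\rho_k,C_k)\in\Xi_{\varepsilon_k}$. Let $\varepsilon_k\to0$ so fast that $\varepsilon_k^2\rho_k''/\rho_k\to0$ in $C^3(\overline\Omega)$. The pairs then converge in $X$. The first component of the limit is $1-\eta\notin\mathcal P$, so (L-inf) fails.

## 5. Convergence of Minima and Minimizers

Let $J$ satisfy Assumption 3.1. Define $\mathcal J_\varepsilon=J$ on $\Xi_\varepsilon$ and $\mathcal J_\varepsilon=+\infty$ elsewhere in $X$. Put $m_\varepsilon=\inf_X\mathcal J_\varepsilon$.

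**Theorem 5.1.** *$\mathcal J_{\varepsilon_k}$ Γ-converges to $\mathcal J_0$.*

*Proof.* Let $x_k\rightharpoonup x$ with $\liminf_k\mathcal J_{\varepsilon_k}(x_k)<\infty$. Pass to a subsequence that realizes the lower limit and satisfies $x_k\in\Xi_{\varepsilon_k}$. By Lemma 4.3, $x\in\Xi_0$ and the densities obey common bounds $a\le\rho_k\le b$. The lower semicontinuity of $J$ gives (L-inf).

For $x\in\Xi_0$, the recovery sequence of Theorem 4.2 converges strongly and also obeys common bounds. Hence $J(x_k)\to J(x)$, which gives (L-sup). For $x\notin\Xi_0$, (L-sup) is trivial. $\square$

From now on the data are assumed compatible. Otherwise $\Xi_0$ is empty and there is no classical design problem. This is no restriction compared with [8], which works with $\Xi_0\ne\emptyset$ [8, Remark 4.5].

**Theorem 5.2.** *The family $(\mathcal J_\varepsilon)_{\varepsilon>0}$ is weakly equi-coercive: for each $t\in\mathbb R$, all the sets $\{\mathcal J_\varepsilon\le t\}$ lie in one weakly compact subset of $X$.*

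*Proof.* On these sets $C$ is uniformly bounded in $H^1(\Omega)$ by Assumption 3.1. Then so is $\rho$, by Lemma 4.3(i). Closed balls of $X$ are weakly compact. $\square$

**Corollary 5.3 (Convergence of minima and minimizers).** *Problem 1 has a solution for every $\varepsilon\ge0$, and $m_\varepsilon\to m_0$ as $\varepsilon\to0$. Any sequence of minimizers $x_k^*$ of $\mathcal J_{\varepsilon_k}$ has a weakly convergent subsequence. The limit of every such subsequence lies in $\Xi_0$ and minimizes $\mathcal J_0$.*

*Proof.* Apply (4) to the pair $(\rho_D,C_{\rm ref})$. Together with Proposition 2.4 and Lemma 4.4, this shows $\Xi_\varepsilon\neq\emptyset$ for all $\varepsilon\ge0$. So each $m_\varepsilon$ is finite.

For fixed $\varepsilon>0$, a minimizing sequence has a weakly convergent subsequence by Theorem 5.2. Its limit is a minimizer, by Lemma 4.3 with $\varepsilon_k=\varepsilon$ and the lower semicontinuity of $J$.

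Now let $\varepsilon_k\to0$. Applying (L-sup) at each point of $\Xi_0$ gives $\limsup_k m_{\varepsilon_k}\le m_0$. By Theorem 5.2, $(x_k^*)$ is bounded. Along any subsequence with a weak limit $x^*$, (L-inf) gives
$$
m_0\le\mathcal J_0(x^*)\le\liminf_k m_{\varepsilon_k}\le\limsup_k m_{\varepsilon_k}\le m_0 .
$$
Thus $x^*$ lies in $\Xi_0$ and minimizes $\mathcal J_0$. Every subsequence of $(x_k^*)$ contains a weakly convergent one, so $m_{\varepsilon_k}\to m_0$. $\square$

## 6. Conclusions

Once the space charge is frozen, the semi-classical limit of the design problem follows from one fixed point argument and a few test functions. The classical state for a given doping profile need not be unique or isolated, and current-tracking costs are included.

The method uses the freedom to vary $C$ within $\mathcal C$. It makes no claim about approximation at a fixed doping profile. That is the subject of the auxiliary result [8, Lemma 4.9], which the main theorem no longer needs.

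## Appendix A

*Proof of Lemma 4.3.* (i) Let $V=\Phi_V[\rho^2-C]$. Since $\rho^2\ge0$, (F2) gives
$$V\ge\Phi_V[-C]\ge-K_1,$$
where $K_1$ depends only on $R$ and the data. Fix $b\ge\operatorname{ess\,sup}\rho_D$ with $g(b)\ge s+K_1$. Proposition 2.4 gives $\rho\le b$. Using (F2) again,
$$V\le\Phi_V[b^2-C]\le K_2,$$
where $K_2$ also depends only on $R$ and the data. Fix $0<a\le\operatorname{ess\,inf}\rho_D$ with $g(a)\le-s-K_2$. Proposition 2.4 gives $\rho\ge a$.

Finally, $\|\rho^2-C\|$ is uniformly bounded, and hence so is $\|\nabla V\|$. For compatible data, the last assertion of Proposition 2.4 gives the $H^1$ bound.

(ii) Write $x_k=(\rho_k,C_k)$ and $x=(\rho,C)$. By (i), the $\rho_k$ obey common bounds $0<a\le\rho_k\le b$. By Rellich's theorem, $\rho_k\to\rho$ and $C_k\to C$ in $L^2(\Omega)$. Since $H$ is weakly closed, $x\in\mathcal P\times\mathcal C$. By (F2) and (F3),
$$\Phi_V[\rho_k^2-C_k]\to\Phi_V[\rho^2-C]\quad\text{and}\quad\Phi_S[\rho_k^2]\to\Phi_S[\rho^2]\qquad\text{in }H^1(\Omega).$$
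Also $\rho_kg(\rho_k)\to\rho g(\rho)$ in $L^2(\Omega)$, because $r\mapsto rg(r)$ is Lipschitz on $[a,b]$. So the second integral in (3) passes to the limit. The first does too, because $\nabla\rho_k\rightharpoonup\nabla\rho$. $\square$

## Appendix B

*Proof of Lemma 4.4. Uniqueness.* Put $p(r)=\int_1^r t^2g'(t)\,dt$. If $\rho\in\Sigma_0(V)$, then $\Phi_S[\rho^2]=g(\rho)+V$. The equation defining $\Phi_S$ therefore reads
$$
\int_\Omega\big(\nabla p(\rho)+\rho^2\nabla V\big)\cdot\nabla\varphi\,dx=0\qquad\text{for all }\varphi\in H. \tag{8}
$$

Let $\rho,\tilde\rho\in\Sigma_0(V)$ and $w=\max(p(\rho)-p(\tilde\rho),0)$. By (F1), $w\in H$. Both densities take values in a compact subinterval of $(0,\infty)$, on which $p'$ has a positive minimum. Hence there is a constant $L$ with $|\rho^2-\tilde\rho^2|\le Lw$ on $\{w>0\}$.

For $\delta>0$, take $\varphi=w/(w+\delta)\in H$. Its gradient $\delta\nabla w/(w+\delta)^2$ vanishes almost everywhere on $\{w=0\}$. Subtracting the two equations (8) and dividing by $\delta$, we obtain
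$$
\int_\Omega\frac{|\nabla w|^2}{(w+\delta)^2}\,dx
=-\int_\Omega\frac{\rho^2-\tilde\rho^2}{w+\delta}\,\nabla V\cdot\frac{\nabla w}{w+\delta}\,dx
\le L\,\|\nabla V\|\,\Big\|\frac{\nabla w}{w+\delta}\Big\| .
$$
Thus $\|\nabla\log(1+w/\delta)\|\le L\|\nabla V\|$. Since $\log(1+w/\delta)\in H$, Poincaré's inequality bounds $\|\log(1+w/\delta)\|$ independently of $\delta$. Letting $\delta\downarrow0$, monotone convergence forces $w=0$. So $\rho\le\tilde\rho$, and by symmetry $\rho=\tilde\rho$.

*Existence and convergence.* Let $\rho_k\in\Sigma_{\varepsilon_k}(V)$. By Proposition 2.4, such sequences exist, obey common bounds $0<a\le\rho_k\le b$, and are bounded in $H^1(\Omega)$.

Take a subsequence converging to some $\rho\in\mathcal P$, weakly in $H^1(\Omega)$ and strongly in $L^2(\Omega)$. By (F3), $\Phi_S[\rho_k^2]\to\Phi_S[\rho^2]$ in $H^1(\Omega)$. Passing to the limit in (3) gives $\rho\in\Sigma_0(V)$. This proves existence. By uniqueness, the whole sequence converges in this way.

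By (F1),
$$
\sigma_k:=g^{-1}\big(\Phi_S[\rho_k^2]-V\big)\ \longrightarrow\ g^{-1}\big(\Phi_S[\rho^2]-V\big)=\rho\qquad\text{in }H^1(\Omega).
$$
Now (7) gives $\limsup_k\|\nabla\rho_k\|\le\lim_k\|\nabla\sigma_k\|=\|\nabla\rho\|$. Together with the weak convergence, this yields $\rho_k\to\rho$ in $H^1(\Omega)$. $\square$
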